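# A SHORT PROOF OF EXISTENCE AND CONVERGENCE FOR A DENSITY BASED RELAXATION IN TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Key words.** Topology optimization, Stokes flow, penalty method, Dirichlet principle

**AMS subject classifications.** 49J45, 49Q10, 76D07

**Abstract.** Haubner, Neumann and Ulbrich relax the minimization of the total potential power in Stokes flow by keeping a sphere constraint on the density and penalizing its pointwise bounds. They show that the relaxed problems are solvable and that, as the penalty parameter tends to infinity, a subsequence of global solutions converges to a $\{-1,1\}$-valued solution of the regularized problem. Their hypotheses are non-empty feasible sets, a compactly embedded control space that is reflexive or $BV$, and continuity of the constraint and of the non-negative, $L^s$-valued inverse permeability. We give a short proof under the same hypotheses. It rests on an inequality that compares the powers of two densities directly, and it requires neither continuity of the solution operator nor any convergence of velocities.

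## 1. Introduction.

Topology optimization for fluids asks for the subset of a design domain $D\subset\mathbb R^d$ that carries a given flow at the least cost. In density based approaches, this subset is encoded by a function $\rho$ that equals $1$ in the fluid and $-1$ in the solid, and the condition $\rho\in\{-1,1\}$ is then relaxed.

For Stokes flow, this line of work starts with Borrvall and Petersson [3]. Their model was analyzed further in [6, 11], and a phase field version was studied in [7]. In these works the density obeys pointwise bounds. Haubner, Neumann and Ulbrich [10] penalize the bounds instead and impose a sphere constraint. With $p,q>1$ and $\gamma,\eta>0$, their problem reads

$$
\min_{\rho\in A}\ P_\gamma(\rho):=\hat j(\rho)+\gamma\Upsilon_p(\rho), \tag{1.1}
$$

where

$$
\hat j(\rho):=j(\rho)+\frac\eta2\|\rho\|_Y^2,\qquad
\Upsilon_p(\rho):=\frac1p\int_D\max(0,|\rho|-1)^p\,d\xi,
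$$

$$
A:=\Big\{\rho\in Y:\ g(\rho)\le0,\ \int_D(|\rho|^q-1)\,d\xi=0\Big\}.
$$

Here $Y$ is the control space and $g$ describes, e.g., a volume constraint. The problem to be approximated is

$$
\min_{\rho\in\Phi_{ad}}\hat j(\rho),\qquad
\Phi_{ad}:=\{\rho\in A:\ |\rho|\le1\text{ a.e.}\}=\{\rho\in A:\ \Upsilon_p(\rho)=0\}. \tag{1.2}
$$

Every $\rho\in\Phi_{ad}$ is $\{-1,1\}$-valued, because $1-|\rho|^q$ is non-negative and has integral zero.

The function $j$ is defined through the generalized Stokes equations

$$
\alpha(\rho)u-\mu\Delta u+\nabla\pi=f,\quad \operatorname{div}u=0\quad\text{in }D,\qquad u=u_D\quad\text{on }\partial D,
$$

with viscosity $\mu>0$ and inverse permeability $\alpha(\rho)=\tilde a\circ\rho$, where $\tilde a:\mathbb R\to[0,\infty)$. We write $(u,v)_D:=\int_Du\cdot v\,d\xi$ and

$$
\begin{aligned}
U&:=\{u\in H^1(D)^d:\ \operatorname{div}u=0,\ u|_{\partial D}=u_D\},\\
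V&:=\{v\in H_0^1(D)^d:\ \operatorname{div}v=0\},\\
a_\rho(u,v)&:=(\alpha(\rho)u,v)_D+\mu(\nabla u,\nabla v)_D.
\end{aligned}
$$

The state $S(\rho)$ is the solution $u\in U$ of

$$
a_\rho(u,v)=\langle f,v\rangle\quad\text{for all }v\in V. \tag{1.3}
$$

The total potential power and the reduced objective are

$$
J(\rho,u):=\tfrac12a_\rho(u,u)-\langle f,u\rangle,\qquad j(\rho):=J(\rho,S(\rho)). \tag{1.4}
$$

The following hypotheses are in force throughout the paper.

*Assumption* 1.

- $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with outer unit normal $n$. Moreover, $f\in H^{-1}(D)^d$, and $u_D\in H^{1/2}(\partial D)^d$ satisfies $\int_{\partial D}u_D\cdot n\,ds=0$.
- $X\hookrightarrow L^q(D)$ and $Y\hookrightarrow L^p(D)$ are Banach spaces, and $Y$ embeds compactly in $X$.
- $Y$ is reflexive or $Y=BV(D)$.
- $\alpha:X\to L^s(D)$ is continuous, where $s>1$ if $d=2$ and $s\ge\frac32$ if $d=3$.
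- $g:X\to Z$ is continuous, where $Z$ is a Banach space.

This covers the reflexive setting of [10, Theorem 3.9]. It also covers the setting $Y=BV(D)$, $X=L^q(D)$, $p\le\frac d{d-1}$, $q<\frac d{d-1}$ of [10, Theorem 3.10], since $BV(D)$ embeds continuously in $L^{d/(d-1)}(D)$ and compactly in $L^q(D)$ [1, Corollary 3.49].

We use two conventions that are implicit in [10]. First, $g(\rho)\le0$ means that $g(\rho)$ lies in a fixed closed cone of $Z$. Second, to give (1.4) a meaning, we fix a bounded linear extension of $f$ to $H^1(D)^d$. A different extension changes $j$ only by a constant.

The main result of [10] has two parts. If $A\neq\emptyset$, then (1.1) has a solution [10, Theorems 3.9 and 3.10]. If $\Phi_{ad}\ne\emptyset$, then global solutions of (1.1) converge along a subsequence to a solution of (1.2) as $\gamma\to\infty$ [10, Theorem 5.1 and Remark 5.2]. The proof there passes through a local a priori bound for $S$, continuity of $S$, and joint continuity of $J$. It treats $\Upsilon_p$ by the theory of superposition operators and convexity, and it obtains the limit in five steps, three of which are monotonicity statements.

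Another known route starts from the fact that $S(\rho)$ minimizes $J(\rho,\cdot)$ on $U$, so that one may minimize over pairs $(\rho,u)$, see [3, 6, 7, 11]. This removes the state equation. In exchange, one has to extract a convergent sequence of velocities and pass to the limit in the product $\alpha(\rho_k)|u_k|^2$.

We take the minimum property from these works, but use it to compare two densities at one and the same velocity. This yields

$$
0\le j(\rho)+M\le\big(1+L\|\alpha(\rho)-\alpha(\sigma)\|_{L^s(D)}\big)\big(j(\sigma)+M\big) \tag{1.5}
$$

for all $\rho,\sigma\in X$, with constants $L$ and $M$ that do not depend on the densities. Nothing else about the flow is needed, so no sequence of velocities occurs in the proof. One compactness lemma for the densities then gives both parts of the result, for both kinds of control space.

The tools are classical. Inserting the solution of one minimization problem into another is the basic device in the study of optimal value functions, see [2, Chapter 4]. Our treatment of $\gamma\to\infty$ is the usual argument for increasing families of lower semicontinuous functionals, compare [5, Chapter 5]. The contribution of this paper is the shorter route through (1.5).

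Section 2 proves (1.5). Section 3 contains the compactness lemma and the existence theorem. Section 4, which is not used elsewhere, recovers the differentiability of the objective for differentiable $\alpha$ and $\|\cdot\|_Y^2$. Section 5 proves the limit theorem.

## 2. On the minimal power for the generalized Stokes equations.

In this section we recall the minimum property of the state (Lemma 2.1) and deduce the comparison inequality (Lemma 2.2). We write $\|\cdot\|$ for the norm of $H^1(D)^d$ and $\|f\|_*$ for the dual norm of $f$.

We use three standard facts. First, on a bounded Lipschitz domain, every $u_D\in H^{1/2}(\partial D)^d$ with zero total flux is the trace of a divergence-free field $w\in H^1(D)^d$ [8, Chapter I, Lemma 2.2]. We fix such a $w$, so that $U=w+V$. Second, Hölder's inequality and the Sobolev embedding $H^1(D)\hookrightarrow L^{2s/(s-1)}(D)$ give a constant $C_s>0$ with

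$$
|(bu,v)_D|\le C_s\|b\|_{L^s(D)}\|u\|\|v\|\quad\text{for all }b\in L^s(D),\ u,v\in H^1(D)^d. \tag{2.1}
$$

Third, Poincaré's inequality and $\alpha\ge0$ give a constant $\kappa>0$ with

$$
a_\rho(v,v)\ge\kappa\|v\|^2\quad\text{for all }\rho\in X,\ v\in V. \tag{2.2}
$$

**Lemma 2.1** (Dirichlet principle). *For every $\rho\in X$, equation (1.3) has a unique solution $S(\rho)\in U$, and*

$$
J(\rho,S(\rho)+v)=j(\rho)+\tfrac12a_\rho(v,v)\quad\text{for all }v\in V. \tag{2.3}
$$

*In particular, $j(\rho)\le J(\rho,u)$ for all $u\in U$.*

*Proof.* By (2.1) and (2.2), $a_\rho$ is an equivalent inner product on the Hilbert space $V$. The Riesz representation theorem gives a unique $v_0\in V$ with $a_\rho(v_0,v)=\langle f,v\rangle-a_\rho(w,v)$ for all $v\in V$. Thus $S(\rho)=w+v_0$. When the left-hand side of (2.3) is expanded, the terms linear in $v$ cancel by (1.3). ∎

**Lemma 2.2** (Comparison of two densities). *There are $L,M>0$ such that (1.5) holds for all $\rho,\sigma\in X$. In particular, $j:X\to\mathbb R$ is continuous and $j\ge-M$.*

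*Proof.* Poincaré's inequality for $u-w$ gives $C_0>0$ with $\|u\|^2\le C_0(1+\|\nabla u\|_{L^2}^2)$ for all $u\in U$. Set $c:=\frac{\mu}{4C_0}$ and $M:=\frac\mu2+\frac{\|f\|_*^2}{4c}$, and let $u:=S(\sigma)$. By $\alpha(\sigma)\ge0$ and Young's inequality,

$$
j(\sigma)\ge2c\|u\|^2-\tfrac\mu2-\|f\|_*\|u\|\ge c\|u\|^2-M. \tag{2.4}
$$

Since $\sigma$ is arbitrary, $j\ge-M$. Now use the same $u$ as a competitor for $\rho$. With $b:=\alpha(\rho)-\alpha(\sigma)$, Lemma 2.1, (2.1) and (2.4) yield

$$
j(\rho)\le J(\rho,u)=j(\sigma)+\tfrac12(bu,u)_D\le j(\sigma)+\frac{C_s}{2c}\|b\|_{L^s(D)}\big(j(\sigma)+M\big).
$$

This is (1.5) with $L:=C_s/(2c)$.

If $\rho_k\to\rho$ in $X$, then $\theta_k:=1+L\|\alpha(\rho_k)-\alpha(\rho)\|_{L^s(D)}\to1$. Applying (1.5) in both directions gives

$$
\theta_k^{-1}(j(\rho)+M)\le j(\rho_k)+M\le\theta_k(j(\rho)+M),
$$

so $j(\rho_k)\to j(\rho)$. ∎

## 3. Existence of minimizers for the relaxed problem.

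The next lemma is the only compactness argument of the paper. It yields existence (Theorem 3.2). Because its subsequence does not depend on $\gamma$, it also yields the limit result (Theorem 5.1). The expression "weakly(\*)" means weakly if $Y$ is reflexive and weakly\* if $Y=BV(D)$. We set $P_0:=\hat j$.

**Lemma 3.1** (One subsequence for all penalty parameters). *Let $(\rho_k)_{k\in\mathbb N}\subset A$ satisfy $\sup_k\hat j(\rho_k)<\infty$. Then a subsequence $(\rho_k)_{k\in K}$ converges strongly in $X$ and weakly(\*) in $Y$ to some $\bar\rho\in A$, and*

$$
P_\gamma(\bar\rho)\le\liminf_{K\ni k\to\infty}P_\gamma(\rho_k)\quad\text{for every }\gamma\ge0. \tag{3.1}
$$

*Proof.* Since $j\ge-M$ and $\eta>0$, the sequence is bounded in $Y$. By the compact embedding, a subsequence converges to some $\bar\rho$ in $X$, and hence in $L^q(D)$ and $L^1(D)$. We may assume that it also converges a.e.

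If $Y$ is reflexive, a further subsequence converges weakly in $Y$, and its limit is $\bar\rho$ because $Y\hookrightarrow X$. If $Y=BV(D)$, we use that a bounded sequence in $BV(D)$ that converges in $L^1(D)$ has its limit in $BV(D)$, converges weakly\*, and has lower semicontinuous total variation [1, Propositions 3.6 and 3.13]. In both cases, $\bar\rho\in Y$ and, along the subsequence,

$$
\|\bar\rho\|_Y\le\liminf\|\rho_k\|_Y.
$$

The two constraints in $A$ are preserved under convergence in $X$, so $\bar\rho\in A$. Finally, $j(\rho_k)\to j(\bar\rho)$ by Lemma 2.2, and $\Upsilon_p(\bar\rho)\le\liminf\Upsilon_p(\rho_k)$ by Fatou's lemma. Adding the three terms gives (3.1). ∎

**Theorem 3.2.** *Let Assumption 1 hold and let $A\ne\emptyset$. Then (1.1) has a global solution for all $\gamma,\eta>0$.*

*Proof.* The function $P_\gamma$ is finite on $A$, since $Y\hookrightarrow L^p(D)$, and $-M\le\hat j\le P_\gamma$. Hence Lemma 3.1 applies to a minimizing sequence. It gives $\bar\rho\in A$ with $P_\gamma(\bar\rho)\le\inf_AP_\gamma$. ∎

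## 4. On the derivative of the reduced objective.

Derivatives of minimal energies are often obtained by applying the implicit function theorem to the state equation, see [10, Lemmas 2.3 and 4.2] and, for elasticity, [9, Lemma 2.4]. The identity (2.3) gives the conclusions of [10, Lemmas 4.2 and 4.3] without this step. The resulting formula is the one expected from Danskin's theorem, compare [2, Section 4.3].

**Lemma 4.1** (Fréchet differentiability of $j$). *Let $\alpha:X\to L^s(D)$ be Fréchet differentiable at $\rho\in X$, and let $u:=S(\rho)$. Then $j$ is Fréchet differentiable at $\rho$, with*

$$
j'(\rho)h=\frac12\int_D(\alpha'(\rho)h)\,|u|^2\,d\xi .
$$

*Proof.* Let $\sigma:=\rho+h$, $b:=\alpha(\sigma)-\alpha(\rho)$ and $v:=u-S(\sigma)\in V$. By (2.3) for $\sigma$,

$$
j(\rho)+\tfrac12(bu,u)_D=J(\sigma,u)=j(\sigma)+\tfrac12a_\sigma(v,v). \tag{4.1}
$$

The two state equations, (2.1) and (2.2) give

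$$
a_\sigma(v,v)=a_\sigma(u,v)-\langle f,v\rangle=(bu,v)_D\le C_s\|b\|_{L^s(D)}\|u\|\,\big(a_\sigma(v,v)/\kappa\big)^{1/2}.
$$

Hence $0\le a_\sigma(v,v)\le\kappa^{-1}C_s^2\|u\|^2\|b\|_{L^s(D)}^2=O(\|h\|_X^2)$. Since $b=\alpha'(\rho)h+o(\|h\|_X)$ in $L^s(D)$, the claim follows from (4.1) and (2.1). ∎

**Corollary 4.2.** *If $\alpha:X\to L^s(D)$ and $\|\cdot\|_Y^2:Y\to\mathbb R$ are Fréchet differentiable, then so is $P_\gamma:Y\to\mathbb R$.*

*Proof.* By Lemma 4.1, it remains to treat $\Upsilon_p$ on $L^p(D)$. We use an elementary inequality of the type employed in [4]. The function $\psi(x):=\operatorname{sign}(x)|x|^{p-1}$ is continuous and positively homogeneous of degree $p-1$. Distinguishing $|y|\le\delta|x|$ from $|y|>\delta|x|$ for small $\delta$, we find for every $\varepsilon>0$ a constant $C_\varepsilon$ with

$$
|\psi(x+y)-\psi(x)|\le\varepsilon|x|^{p-1}+C_\varepsilon|y|^{p-1}\quad\text{for all }x,y\in\mathbb R.
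$$

The integrand of $\Upsilon_p$ has derivative $\psi\circ T$, where $T(x):=\operatorname{sign}(x)\max(0,|x|-1)$. As $T$ is $1$-Lipschitz and $T(0)=0$, the same inequality holds for $\psi\circ T$. For $\rho,h\in L^p(D)$ we have $\psi(T(\rho))\in L^{p/(p-1)}(D)$, and the mean value theorem and Hölder's inequality give

$$
\Big|\Upsilon_p(\rho+h)-\Upsilon_p(\rho)-\int_D\psi(T(\rho))h\,d\xi\Big|\le\varepsilon\|\rho\|_{L^p}^{p-1}\|h\|_{L^p}+C_\varepsilon\|h\|_{L^p}^p.
$$

Since $p>1$ and $\varepsilon$ is arbitrary, the left-hand side is $o(\|h\|_{L^p})$. ∎

## 5. Limit considerations for large penalty parameters.

We now let the penalty parameter tend to infinity. Feasibility and optimality of the limit both follow from the single inequality (5.2).

**Theorem 5.1.** *Let Assumption 1 hold, let $\eta>0$ and let $\Phi_{ad}\neq\emptyset$. Let $\gamma_k>0$ with $\gamma_k\to\infty$, and let $\rho_k$ be a global solution of (1.1) for $\gamma=\gamma_k$. Then a subsequence $(\rho_k)_{k\in K}$ converges strongly in $X$ and weakly(\*) in $Y$ to a global solution $\bar\rho$ of (1.2).*

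*Proof.* The number $m:=\inf_{\Phi_{ad}}\hat j$ is finite, because $\Phi_{ad}\ne\emptyset$ and $\hat j\ge-M$. Since $P_{\gamma_k}=\hat j$ on $\Phi_{ad}\subset A$, optimality of $\rho_k$ gives

$$
\hat j(\rho_k)\le P_{\gamma_k}(\rho_k)\le m. \tag{5.1}
$$

Take $K$ and $\bar\rho\in A$ from Lemma 3.1. For fixed $\gamma\ge0$ and large $k$ we have $P_\gamma\le P_{\gamma_k}$. Therefore

$$
\hat j(\bar\rho)+\gamma\Upsilon_p(\bar\rho)\le\liminf_{K\ni k\to\infty}P_\gamma(\rho_k)\le m\quad\text{for every }\gamma\ge0. \tag{5.2}
$$

Letting $\gamma\to\infty$ shows $\Upsilon_p(\bar\rho)=0$, that is, $\bar\rho\in\Phi_{ad}$. Taking $\gamma=0$ shows $\hat j(\bar\rho)\le m$. ∎

Unlike in [10], the sequence $(\gamma_k)$ need not be monotone. The same inequalities also give more information about the convergence.

**Corollary 5.2.** *Along the subsequence of Theorem 5.1, $\gamma_k\Upsilon_p(\rho_k)\to0$ and $\|\rho_k\|_Y\to\|\bar\rho\|_Y$. If $\|\cdot\|_Y$ is a Hilbert space norm, this subsequence converges strongly in $Y$.*

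*Proof.* By (3.1), $m=\hat j(\bar\rho)\le\liminf\hat j(\rho_k)$. Together with (5.1), this gives $\hat j(\rho_k)\to m$ and $0\le\gamma_k\Upsilon_p(\rho_k)\le m-\hat j(\rho_k)\to0$. Since $j(\rho_k)\to j(\bar\rho)$ by Lemma 2.2, the norms converge. In a Hilbert space, weak convergence and convergence of the norms imply strong convergence. ∎

## 6. Conclusion and Outlook.

The existence and limit theorems of [10] follow, under their original hypotheses, from the comparison inequality (1.5) and one compactness lemma for the densities. The proof includes unbounded inverse permeabilities, the borderline exponent $s=\frac32$ for $d=3$, and $Y=BV(D)$.

The argument uses that the objective is the energy of the state equation, which is the case in those theorems. For other objectives, or for Navier–Stokes flow, the derivation of (1.5) does not apply, and an analysis of the solution operator as in [10, Section 2] remains the natural tool. The proofs of Lemma 3.1 and Theorems 3.2 and 5.1 carry over to any reduced objective $j:X\to\mathbb R$ that is lower semicontinuous and bounded from below.
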